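# Active clustering beyond Gaussian mixtures: near-minimax estimation of structured arrays in polynomial time from repeatable queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner estimates a matrix or a tensor with entries in $[0,1]$ by choosing which entries to observe. An entry can be observed several times, with independent noise of variance at most $\sigma^2$, where $\sigma\ge1$ is known. We give one algorithm whose mean squared error after $T$ observations is, on every array, at most $\sigma^2(n+H)/T$ up to a polylogarithmic factor. Here $n$ is the sum of the side lengths and $H$ is an effective number of blocks. It measures how well a few subspaces of dimension $r$ describe the slices of the array, outside a small set of entries. The order of the array and $r$ are treated as constants, and the running time is then polynomial.

Up to logarithmic factors, the algorithm is minimax among all active strategies in four models: block models with any number of groups, tensors of fixed rank, latent position models of any fixed smoothness and dimension, and hierarchical models on arbitrary trees. No separation, balance or incoherence is assumed. For several of these models, the same rates are believed to be out of reach in polynomial time under uniform sampling. The algorithm also certifies its own error, which gives a fixed-confidence version.

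**Keywords:** active clustering, computation-information gap, stochastic block model, hierarchical clustering, latent position model, tensor completion

## 1 Introduction

### 1.1 When does active sampling remove a computational barrier?

In many clustering problems, the known polynomial-time methods need far more data than exhaustive search. Thuot's report [Thu] studies a learner who can observe the same item repeatedly. Its algorithm ACB finds one representative per group, learns the representatives precisely, and compares the other items to them. The report closes by suggesting that active sampling could lift the computational limits of clustering. It asks for active methods for general models, hierarchical clustering and the stochastic block model.

The suggestion was confirmed in [TCGV24] for mixtures with separated centers. We show that it holds for a much larger family of latent structures.

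**Some latent structures.** The following examples describe interactions between $q$ items. They are defined in Section 2.1. With noise of unit variance and $T$ observations, we obtain these errors up to logarithmic factors.

1. *Block models with $K$ groups:* $(n+K^q)/T$.
2. *Tensors of fixed rank:* $n/T$.
3. *An $\alpha$-smooth function of unobserved positions in $[0,1]^d$:* $n/T+T^{-2\alpha/(2\alpha+qd)}$. The second term is the classical regression rate when the positions are observed.
4. *Hierarchical models with an arbitrary tree and arbitrary values at its nodes:* $n/T$.

**A single guarantee.** All four rates follow from one inequality that holds for every bounded array (Theorem 2). The algorithm receives an integer $r$, but no model, number of groups or gap. Its running time is polynomial for fixed $q$ and $r$.

We assume no separation between groups, so exact recovery of a partition cannot be guaranteed at a given budget. We therefore measure the error on the array of means. The computational barriers recalled in Section 3 concern this task.

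### 1.2 Organization

Section 2 gives the setting and related work. Section 3 recalls what is known under uniform sampling. Section 4 presents the algorithm, its guarantees and its fixed-confidence version, followed by the remaining proofs. The Appendix collects two concentration inequalities.

## 2 The active estimation problem

### 2.1 Setting and notation

**Definition 1 (Array bandit).** Let $q\ge2$. The set of arms is $\mathcal A=[n_1]\times\dots\times[n_q]$, and $n=n_1+\dots+n_q$. Arm $x$ has a distribution with unknown mean $M_x\in[0,1]$ and variance at most $\sigma^2$, where $\sigma\ge1$ is known. A strategy with budget $T$ makes at most $T$ pulls, each chosen from the past. Every pull returns a fresh independent draw. The strategy then outputs an array $\hat M$.

We write
$$t=\frac{T}{\sigma^2},\qquad \mathbb U(E)=\frac{|E|}{|\mathcal A|},\qquad \|Z\|^2=\frac1{|\mathcal A|}\sum_{x\in\mathcal A}Z_x^2 .$$
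The loss is $\|\hat M-M\|^2$. The elements of $[n_i]$ are the *items* of mode $i$. Once a mode is fixed, $Z_a$ denotes the *slice* of $Z$ whose $i$-th index is $a$. It is a vector indexed by the *columns* $y\in\prod_{j\ne i}[n_j]$.

**Remark.** A sparse network with feedback $\mathrm{Bernoulli}(\rho M_x)$ and known $\rho$ fits this setting. It suffices to divide the feedback by $\rho$ and take $\sigma^2=1/\rho$.

**Definition 2 (Clustered arrays).** Let $r\ge1$ be an integer and $B\ge1$ a real number. A real array $\Theta$ belongs to $\mathcal C_r(B)$ if there are positive integers $K_1,\dots,K_q$ with $K_1\cdots K_q\le B$ such that, for each $i$, the slices of mode $i$ lie in a union of $K_i$ linear subspaces of dimension at most $r$.

**Definition 3 (Effective number of blocks).** Let
$$e_r(M;B,h)=\min_{\Theta\in\mathcal C_r(B)}\mathbb U\big(|M-\Theta|>h\big),\qquad H_r(M,t)=\sup_{B\ge1}\;B\cdot e_r\Big(M;B,\sqrt{B/t}\Big).$$

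The tolerance $\sqrt{B/t}$ is the precision at which the budget can measure $B$ numbers. Thus, for every $B$, some description with $B$ blocks reaches this precision except on a fraction $H_r/B$ of the entries. Different values of $B$ may use unrelated groups. Every array belongs to $\mathcal C_1(|\mathcal A|)$, so $H_r\le|\mathcal A|$.

**Definition 4 (Four models).** In these models all sides equal $n_0\ge2$, and $M$ has entries in $[0,1]$.

1. *Block model.* Each mode is partitioned into at most $K$ groups, with $2\le K\le n_0$. The entry $M_x$ depends only on the groups of $x_1,\dots,x_q$. We also allow a degree correction, that is, a factor $\theta^1_{x_1}\cdots\theta^q_{x_q}$.
2. *Low-rank model.* The slices of each mode span a space of dimension at most $r_0$.
3. *Latent position model.* We have $M_x=W(z^1_{x_1},\dots,z^q_{x_q})$, with arbitrary unknown positions $z^i_a\in[0,1]^d$. The unknown function $W:[0,1]^D\to[0,1]$, with $D=qd$, is $\alpha$-smooth. This means that its derivatives of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and a fixed constant $C_W>0$.
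4. *Hierarchical model* [CMN08]. Here $q=2$ and the items are the leaves of an unknown rooted tree. We have $M_{ab}=\phi(a\wedge b)$, where $a\wedge b$ is the lowest common ancestor and $\phi$ is an arbitrary function on the nodes.

### 2.2 Related work

Clustering with bandit feedback was introduced in [YZT24]. For separated and balanced groups, [TCGV24] finds the optimal budget and attains it in polynomial time. The feedback of Definition 1 is used in [YP14] for community detection and in [GTV25] for exact recovery of two groups. It is used in [SVC23] for ranking and in [CI26] for seriation. Each of these works treats one model.

Chosen designs are also known to help in low-rank tensor completion [KS13, Zha19], under conditions such as incoherence or lower bounds on singular values. Apart from special cases such as matrices of bounded rank, we know of no published polynomial-time method that reaches the rates of Section 1.1 without conditions of this kind.

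Our construction borrows several ideas.

- The use of representatives follows ACB [Thu].
- The trade-off between the number of entries and their precision appears in [SVC23, GTV25] and in precision sampling [AKO11].
- Writing an item as a sparse combination of other items is the principle of [EV13]. The coefficients can be bounded by a maximal-volume argument [GT01, AK04].
- The scheme that samples items, covers a constant fraction of the others and repeats is used in [MP04] for clustering. It is used in [CGK+17, SWZ19] for robust column selection.
- Our analysis of this scheme uses a sample compression argument [FW95].

We add a limit on the number of items that each representative may serve. With this limit, errors confined to a small set of entries stay confined when the modes are combined. This is what gives a bound in terms of $H_r$.

## 3 Preliminaries on uniform sampling

Suppose that each pair of $n_0$ nodes is observed once, with Bernoulli feedback and a symmetric mean matrix with zero diagonal. The following result is our benchmark. It is not used in the proofs.

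> **Theorem 1 ([GLZ15], [LG24]).** For the stochastic block model with $K$ groups, the minimax risk is of order $K^2/n_0^2+\log(K)/n_0$. If $2\le K\le\sqrt{n_0}$, every estimator whose entries are polynomials of degree at most $k$ in the observations has worst-case risk at least $cK/(n_0k^4)$, for a universal constant $c>0$.

Polynomials of polylogarithmic degree are a standard proxy for polynomial-time algorithms. For $K\asymp\sqrt{n_0}$, the theorem therefore indicates a gap between $n_0^{-1}$ and $n_0^{-1/2}$, up to logarithms.

For latent position graphs, singular value thresholding has error $O(n_0^{-2\alpha/(2\alpha+d)})$ [Xu18]. For $d=1$, low-degree lower bounds that exceed the minimax rate are proved in [LG24].

For noisy low-rank tensors of order three, the polynomial-time method of [BM16] uses about $n_0^{3/2}$ uniformly drawn entries, although there are only $O(n_0)$ parameters. The same paper links this exponent to the difficulty of refuting random constraint satisfaction problems.

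## 4 Two algorithms for active estimation

Section 4.1 treats a fixed budget, and Section 4.2 a fixed accuracy and confidence. Throughout, $C_q$ denotes a constant that depends only on $q$.

### 4.1 MSR algorithm

#### 4.1.1 Main results

The algorithm is called MSR, for multi-scale representatives. At each precision $h$ it takes three steps.

- It measures every item on a few random columns, and expresses each item through at most $r$ representatives.
- It measures the entries indexed by representatives only, and extends them to the whole array.
- It selects the best of several such extensions.

Finally, it merges the estimates from the different precisions.

**Parameters.** Assume $t\ge n$ and let $\delta\in(0,1)$. Set
$$L=\lceil\log_2(t/\delta)\rceil,\qquad \Lambda=40L^2\big[4+3L(q+L+1)^q(400rL^2)^q\big],\qquad \gamma=8qr^q,\qquad \Gamma=\gamma+2 .$$
Then $L\ge2$, $q\le n\le t\le 2^L$ and $2^{-L}\le\delta/2$.

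The *levels* are the numbers $h\in\{1/2,1/4,\dots\}$ for which $B_h:=th^2/\Lambda\ge n$. There are at most $L$ levels. Let $h_0$ be the smallest one, with $h_0=1$ if there is none. Put
$$s_h=\lceil B_h/n\rceil,\qquad \eta_h=5(q+r)L/s_h .$$

**Measurements.** To *measure* an arm at level $h$, we take the median of $8L$ independent averages, each over $\lceil4\sigma^2/h^2\rceil$ pulls. This costs at most $40L\sigma^2/h^2$ pulls.

**Relations.** Fix a level and a mode. A *relation* $\varrho$ for an item $a$ is a list of at most $r$ items $b_j$ with coefficients $c_j\in h\mathbb Z\cap[-1,1]$. The empty list is allowed. The *residual* of $\varrho$ is $M_a-\sum_jc_jM_{b_j}$.

The algorithm measures all items on the same $s_h$ random columns. We call these data the *sketch*. The *score* $\hat\pi(\varrho)$ is the fraction of these $s_h$ columns on which the measured residual exceeds $5rh$ in absolute value.

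The following subroutine uses only the sketch. All ties are broken by a fixed rule.

**Algorithm 1: Cover$(i,K)$**

1. Set $m=100rLK$, $R=[n_i]$ and $S=\emptyset$.
2. While $|R|>m$, perform the following *stage*.
   - Draw $b_1,\dots,b_m$ independently and uniformly from $R$, and add them to $S$. The indices $1,\dots,m$ are called *slots*. A slot is *open* while it has been used by fewer than $10r|R|/m$ relations.
   - Repeat $\lceil|R|/2\rceil$ times: among the relations for unassigned items of $R$ that use only open slots, take one of least score and assign it to its item.
   - Remove the assigned items from $R$.
3. Add each remaining item $a$ to $S$, and assign it the relation $M_a=1\cdot M_a$.
4. Return $S$ and the $n_i\times n_i$ matrix $A$ whose row $a$ is $\sum_jc_j\mathbf e_{b_j}^\top$, for the relation assigned to $a$.

Here $\mathbf e_b$ is the $b$-th coordinate vector. If $A_i$ is the output for mode $i$, we write $P_i$ for the operator that applies $A_i$ along that mode. In terms of slices, $(P_iZ)_a=\sum_bA_i(a,b)Z_b$.

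**Algorithm 2: MSR**

**Require:** $T,\sigma,r,\delta$

1. For each level $h$, do the following with measurements at level $h$.
   - **Sketch.** For each mode, draw $s_h$ independent uniform columns and measure every item on them.
   - **Candidates.** Consider each tuple $(K_1,\dots,K_q)\in\{1,2,4,\dots\}^q$ with $\prod_iK_i\le2^qB_h$. For each tuple, repeat the following $3L$ times, with independent randomness.
     - Run Cover$(i,K_i)$ for every $i$, obtaining $S_i$ and $P_i$.
     - Measure the *core* $S_1\times\dots\times S_q$. Let $\tilde M$ be the result, extended by zero.
     - Record the candidate $F=P_1\cdots P_q\tilde M$.
   - **Selection.** Draw $s_h$ independent uniform arms and measure them. The score $\hat\pi(F)$ is the fraction of these arms on which $F$ differs from the measurement by more than $(\gamma+1)h$. Let $F_h$ be a candidate of least score.
2. Set $\hat M_1\equiv1/2$. For the levels in decreasing order, let $\hat M_h$ be the entrywise projection of $F_h$ on $[\hat M_{2h}-2\Gamma h,\ \hat M_{2h}+2\Gamma h]$.
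3. Return the entrywise projection $\hat M$ of $\hat M_{h_0}$ on $[0,1]$, together with the certificate
$$V=\Gamma^2h_0^2+72\,\Gamma^2\sum_hh^2\big(\hat\pi(F_h)+\eta_h\big).$$

> **Theorem 2.** Let $r\ge1$, $\delta\in(0,1)$ and $t=T/\sigma^2\ge n$. On every environment of Definition 1, MSR uses at most $T$ pulls, in two rounds, and $T^{O(q+r)}$ arithmetic operations. With probability at least $1-\delta$,
> $$\|\hat M-M\|^2\;\le\;V\;\le\;C_q\,r^{4q}L^{4q+4}\;\frac{n+H_r(M,t)}{t}.\tag{1}$$

The next proposition bounds $H_r$.

> **Proposition 1.**
>
> (a) For every $M$ and every $\Theta\in\mathcal C_r(B)$, we have $H_r(M,t)\le\max\{B,\ t\|M-\Theta\|^2\}$.
>
> (b) In the latent position model, let $r\ge\binom{d+\lceil\alpha\rceil-1}{d}$ and $t\ge1$. Then $H_r(M,t)\le Ct^{D/(2\alpha+D)}$, where $C$ depends only on $\alpha$, $D$ and $C_W$.
>
> (c) In the hierarchical model, $H_2(M,t)\le16n_0$.
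>
> (d) Let all sides equal $n_0$, and let $D=qd$. Choose positions $z^i_a\in[0,1)^d$ such that, in each mode, every dyadic cube of volume $v\ge1/n_0$ contains at most $\lambda n_0v$ of them. Let $f$ be a sum of $N$ terms, each a polynomial of degree at most $g$ times the indicator of a dyadic cube of $[0,1)^D$. Put $\Phi_x=f(z^1_{x_1},\dots,z^q_{x_q})$. If $r\ge\binom{d+g}{d}$, then for every $M$,
> $$H_r(M,t)\le t\|M-\Phi\|^2+2^D\lambda^qN .$$

Part (a) turns (1) into an oracle inequality, so the models need only hold approximately. Part (d) gives spatial adaptation in the spirit of [DJ94], without observing the design. MSR competes with the best $N$-term piecewise polynomial approximation, under the best regular choice of latent positions.

> **Theorem 3.** Consider one of the models of Definition 4, with $t=T/\sigma^2\ge n$, and define $r$ and $H^*$ as follows.
>
> | Model | $r$ | $H^*$ |
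> |---|---|---|
> | Block | $1$ | $K^q$ |
> | Low-rank | $r_0$ | $1$ |
> | Latent position | $\binom{d+\lceil\alpha\rceil-1}{d}$ | $\min\{t^{D/(2\alpha+D)},\,n_0^q\}$ |
> | Hierarchical | $2$ | $n$ |
>
> (i) For every $M$ in the model, MSR with $\delta=1/t$ satisfies
> $$\mathbb E\|\hat M-M\|^2\le C(\log t)^{4q+4}\,\frac{n+H^*}{t}.$$
>
> (ii) Under Gaussian noise of variance $\sigma^2$, every strategy with budget $T$, whatever its running time, satisfies
> $$\sup_{M\text{ in the model}}\mathbb E\|\hat M-M\|^2\ge c\,\min\Big\{1,\frac{n+H^*}{t}\Big\}.$$
>
> The constants $c,C>0$ depend only on $q$ and, where relevant, on $r_0$, $d$, $\alpha$ and $C_W$.

#### 4.1.2 Proof of Theorem 2

The proofs of Lemmas 1, 2 and 3 are postponed to Section 4.3.

**Budget and running time.** Each stage of Cover at least halves $|R|$, so there are at most $L$ stages. Hence $|S|\le(L+1)m\le200rL^2K$, and a core has at most $(400rL^2)^qB_h$ entries.

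A level has at most $3L(q+L+1)^q$ candidates. Its sketch and its selection step use at most $2B_h$ measurements each. A level therefore uses at most $\Lambda B_h/(40L^2)$ measurements, which cost at most $T/L$ pulls. The total is at most $T$.

The sketches and the selection arms do not depend on the data, so they form a first round. The cores form the second round.

If a level exists, then $\Lambda\le t$. There are then at most $T$ candidates per level, and Cover searches $T^{O(r)}$ relations. Writing down an array takes $T^{O(q)}$ operations. This gives the stated running time.

**First step: representative identification.** For a relation $\varrho$ at level $h$, let $\pi_\varrho(u)$ be the fraction of all columns on which its true residual exceeds $uh$ in absolute value.

**Lemma 1.** With probability at least $1-\delta/2$, the following hold at every level $h$.

(a) Every measurement is within $h$ of the mean of its arm.

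(b) Every relation of every mode satisfies
$$\hat\pi(\varrho)\le2\pi_\varrho(3r)+\eta_h,\qquad \pi_\varrho(7r)\le2\hat\pi(\varrho)+2\eta_h .$$

(c) Every candidate satisfies
$$\hat\pi(F)\le2\,\mathbb U(|F-M|>\gamma h)+\eta_h,\qquad \mathbb U(|F-M|>\Gamma h)\le2\hat\pi(F)+2\eta_h .$$

Fix a level $h$. Let $\Theta\in\mathcal C_r(B_h)$ attain $e_h:=e_r(M;B_h,h)$. Round its numbers of subspaces up to powers of two $K_1,\dots,K_q$. This tuple is among those tried by MSR. Put
$$\xi_h=800\,rL\,e_h+4\eta_h .$$
In the next two lemmas we condition on a sketch that satisfies Lemma 1(b). Only the draws made inside Cover are then random.

**Lemma 2.** Let $A_i$ be the output of Cover$(i,K_i)$, and let $w_i(b)=|\{a:A_i(a,b)\ne0\}|$.

(a) For every item $b$, we have $\mathbb E\,w_i(b)\le12rL$.

(b) With probability at least $1-1/(4q)$, we have $\mathbb U(|M-P_iM|>7rh)\le\xi_h$.

**Second step: estimation from the core.** Lemma 2(a) says that no item is used much on average. This lets us combine the modes.

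**Lemma 3.** With probability at least $1/2$ over independent runs on the $q$ modes,
$$\mathbb U\big(|M-P_1\cdots P_qM|>7qr^qh\big)\le\rho_h:=4q(12rL)^{q-1}\xi_h .$$

The tuple is tried $3L$ times. The probability that, at some level, the sketch satisfies Lemma 1(b) and all these trials fail is at most $L2^{-3L}\le\delta/4$. We now work on the event that Lemma 1 holds and each level has a successful trial. It has probability at least $1-\delta$.

Each row of $A_i$ is supported on $S_i$ and has $\ell_1$-norm at most $r$. So $P_1\cdots P_q$ reads only the core, and $|P_1\cdots P_q(\tilde M-M)|\le r^qh$ entrywise. The candidate $F$ of a successful trial therefore satisfies $\mathbb U(|F-M|>\gamma h)\le\rho_h$.

**Third step: selection and merging.** By Lemma 1(c),
$$\hat\pi(F_h)\le2\rho_h+\eta_h,\qquad \mathbb U(|F_h-M|>\Gamma h)\le2\hat\pi(F_h)+2\eta_h.\tag{2}$$

Fix an entry $x$. Say that level $h$ *fails* at $x$ if $|F_h(x)-M_x|>\Gamma h$. Suppose that $|\hat M_{2h}(x)-M_x|\le2\Gamma h$, which holds for $h=1/2$. Then the projection interval of level $h$ contains $M_x$. If level $h$ does not fail, it follows that $|\hat M_h(x)-M_x|\le\Gamma h$.

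If no level fails, the final error at $x$ is therefore at most $\Gamma h_0$. If $h$ is the largest failing level, the final error is at most
$$2\Gamma h+\sum_{h'\le h}2\Gamma h'\le6\Gamma h .$$
Averaging over $x$ and using (2) gives
$$\|\hat M-M\|^2\le\Gamma^2h_0^2+36\,\Gamma^2\sum_hh^2\,\mathbb U(|F_h-M|>\Gamma h)\le V .$$

It remains to bound $V$. Write $H=H_r(M,t)$. Since $h\ge\sqrt{B_h/t}$, Definition 3 gives $e_h\le H/B_h$. Also $\eta_h\le5(q+r)Ln/B_h$. With (2) and $h^2/B_h=\Lambda/t$, we get
$$h^2\big(\hat\pi(F_h)+\eta_h\big)\le C_q(rL)^q\,\Lambda\,\frac{n+H}{t}.$$
The number $h_0/2$ is not a level, so $h_0^2<4\Lambda n/t$. Finally, there are at most $L$ levels, $\Gamma^2\le C_qr^{2q}$ and $\Lambda\le C_qr^qL^{3q+3}$. This proves (1). ∎

#### 4.1.3 Comments on Theorems 2 and 3

**Benefits of active sampling.** Give MSR the budget $T=\binom{n_0}{2}$ of one observed graph, with $\sigma=1$. A zero diagonal adds $O(1/n_0)$ to the squared approximation error in Proposition 1(a), which does not affect the rates. Up to logarithms, the comparison with Section 3 is as follows.

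- For the block model with $K\le\sqrt{n_0}$, the error is $1/n_0$. The low-degree barrier under uniform sampling is $K/n_0$.
- For latent position graphs, the error is $n_0^{-1}+n_0^{-2\alpha/(\alpha+d)}$. This improves on the spectral rate $n_0^{-2\alpha/(2\alpha+d)}$ by a power of $n_0$, for every $\alpha$ and $d$.

For bounded tensors of any fixed order and rank, with $\sigma=1$, a budget of $n\,\mathrm{polylog}(n)$ gives vanishing error. Under uniform sampling, the benchmark for order three is $n^{3/2}$.

The structure studied in [Thu] is a matrix with $K$ distinct rows. It belongs to $\mathcal C_1(Kn_2)$. If its entries lie in $[0,1]$ and can be queried one at a time, MSR has error $(n_1+Kn_2)/t$ up to logarithms.

**Optimality.** By Theorem 3(ii), in these four models and for fixed $q$ and $r$, unlimited computation improves the worst-case risk by at most a polylogarithmic factor. We have not optimized that factor, and it is large.

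### 4.2 Fixed-confidence version of MSR

The certificate $V$ is valid on every array, so it can serve as a stopping rule. We combine it with the doubling trick, which [Thu] uses to adapt to an unknown gap.

**Algorithm 3: MSR+**

**Require:** $\varepsilon,\delta,\sigma,r$

For $j=1,2,\dots$, run MSR with $t_j=2^jn$ and $\delta_j=\delta/(2j^2)$. Stop and return $\hat M$ as soon as $V\le\varepsilon^2$.

> **Theorem 4.** Let $\varepsilon,\delta\in(0,1)$. On every environment of Definition 1, MSR+ stops almost surely. Let $J$ be the first $j$ for which the right side of (1), evaluated at $(t_j,\delta_j)$, is at most $\varepsilon^2$. With probability at least $1-\delta$, the output satisfies $\|\hat M-M\|\le\varepsilon$ and the budget is at most $2\sigma^2t_J$.

For example, the budget in the block model is $\sigma^2(n+K^q)/\varepsilon^2$, up to a power of $\log(n/(\varepsilon\delta))$. The number $K$ need not be known.

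**Proof.** Since $\sum_j\delta_j<\delta$, inequality (1) holds in all runs with probability at least $1-\delta$. On this event the output is accurate and the algorithm stops by run $J$. The budget is then at most $\sigma^2\sum_{j\le J}t_j\le2\sigma^2t_J$.

Since $H_r\le|\mathcal A|$, the right side of (1) tends to zero with $j$. For all large $j$, the probability of continuing after run $j$ is therefore at most $\delta_j$, which tends to zero. ∎

### 4.3 Proofs of Lemmas 1, 2 and 3

**Proof of Lemma 1.** By Chebyshev's inequality, each average in a measurement is off by more than $h$ with probability at most $1/4$. By Lemma 6, the median is off by more than $h$ with probability at most $e^{-L}\le\delta/t$, conditionally on the past.

A measurement uses at least $32L\sigma^2$ pulls, so there are at most $t/64$ measurements. Hence (a) fails with probability at most $\delta/64$.

Suppose that (a) holds. A measured residual then differs from the true one by at most $(r+1)h\le2rh$. So the score of a relation lies between the empirical frequencies of the events that its true residual exceeds $7rh$ and $3rh$ in absolute value. Likewise, the score of a candidate lies between the empirical frequencies of $\{|F-M|>\Gamma h\}$ and $\{|F-M|>\gamma h\}$.

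We now bound these frequencies without conditioning on (a). Each is a binomial proportion with $s_h$ trials. For a candidate this holds conditionally on $F$, because the selection arms are independent of the candidates. We apply Lemma 5 with $u=5(q+r)L$.

It remains to count the events. A level has at most $2n(3n/h)^r\le2^{(3r+2)L}$ relations, because $3$, $n$ and $1/h$ are at most $2^L$. It has at most $3L(q+L+1)^q\le2^{(2q+2)L}$ candidates. Over all levels we thus need at most $2^{(3r+2q+4)L}$ inequalities. Each fails with probability at most $2^{-5(q+r)L}$. The union bound gives at most $2^{-4L}\le\delta/4$. ∎

**Proof of Lemma 2.** We drop the index $i$.

*Part (a).* In a stage, a slot is used at most $10r|R|/m+1\le11r|R|/m$ times, since $|R|>m$. Given the earlier stages, the expected number of slots that hold $b$ is at most $m/|R|$. Each stage therefore adds at most $11r$ to $\mathbb E\,w(b)$. Step 3 adds at most one. The total is at most $11rL+1\le12rL$.

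*Part (b).* Let $\beta_a$ be the fraction of columns on which $|M_a-\Theta_a|>h$. The average of $\beta_a$ over all items is $e_h$.

Condition on the start of a stage, and let $\bar\beta$ be the average of $\beta_a$ over $R$. Call an item $a\in R$ *clean* if $\beta_a\le100\bar\beta$. At most a fraction $1/100$ of $R$ is not clean.

For a set of slots $I$, let $\mathrm{Cov}(I)$ be the set of clean items $a\in R$ that can be written as
$$\Theta_a=\sum_{j\in I'}c_j\Theta_{b_j},\qquad I'\subset I,\quad|I'|\le r,\quad c_j\in[-1,1].\tag{3}$$
This set depends only on $(b_j)_{j\in I}$. Consider two events.

- $\Omega_1$: at most $m/10$ slots hold an item that is not clean.
- $\Omega_2$: for every $I$ with $|I|\le m/100$ and $|\mathrm{Cov}(I)|\le|R|/2$, fewer than $3m/4$ slots $j\notin I$ have $b_j\in\mathrm{Cov}(I)$.

By Lemma 5, $\Omega_1$ fails with probability at most $e^{-0.08m}$.

For $\Omega_2$, fix $I$ and condition on $(b_j)_{j\in I}$. If $|\mathrm{Cov}(I)|\le|R|/2$, the number of other slots in $\mathrm{Cov}(I)$ is dominated by a $\mathrm{Bin}(m,1/2)$ variable. By Lemma 6, it reaches $3m/4$ with probability at most $e^{-m/8}$. There are at most $(100e)^{m/100}\le e^{0.06m}$ sets $I$.

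So $\Omega_1\cap\Omega_2$ fails with probability at most $2e^{-m/20}\le2e^{-5L}$. Over all stages, the failure probability is at most $2Le^{-5L}\le1/(4q)$, where we used $q\le2^L$. Assume from now on that both events hold in every stage.

*A good relation is always available.* Consider any moment of a stage at which a relation must be chosen. The slots have been used at most $r|R|$ times in total, so at most $m/10$ of them are closed. At least $0.8m$ slots are therefore open and hold a clean item.

Sort these slots into $K$ classes, according to a subspace that contains $\Theta_{b_j}$. In each class, choose among the slices a basis of their span with maximal volume. It has at most $r$ elements, and is empty if the span is zero. By Cramer's rule, every slice of the class has coordinates in $[-1,1]$ in this basis.

Let $I$ be the set of slots chosen for these bases. Then $|I|\le rK\le m/100$, and at least $0.79m$ slots outside $I$ hold an item of $\mathrm{Cov}(I)$. By $\Omega_2$, we get $|\mathrm{Cov}(I)|>|R|/2$. Fewer than $|R|/2$ items have been assigned so far in this stage, so some $a\in\mathrm{Cov}(I)$ is unassigned.

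Round its coefficients in (3) to the nearest points of $h\mathbb Z\cap[-1,1]$. This gives an admissible relation $\varrho$. On a column where $M$ and $\Theta$ differ by at most $h$ for all the items involved, the residual of $\varrho$ has absolute value at most
$$(r+1)h+rh/2\le3rh .$$
The second term accounts for the rounding and uses $M_x\in[0,1]$. All the items involved are clean, so $\pi_\varrho(3r)\le100(r+1)\bar\beta\le200r\bar\beta$.

*Conclusion.* The relation $\varrho'$ chosen by the algorithm has score at most $\hat\pi(\varrho)$. By Lemma 1(b),
$$\pi_{\varrho'}(7r)\le800r\bar\beta+4\eta_h .$$
Sum this over the items assigned in one stage. The first term contributes at most $800r\sum_{a\in R}\beta_a\le800r\,n_ie_h$. There are at most $L$ stages, and the items of Step 3 have zero residual. Summing over the stages and dividing by $n_i$ gives the bound $\xi_h$. ∎

**Proof of Lemma 3.** We use the identity
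$$M-P_1\cdots P_qM=\sum_{i=1}^qP_1\cdots P_{i-1}(M-P_iM).\tag{4}$$
Let $E_i=\{|M-P_iM|>7rh\}$. Let $E_i'$ be the set of entries $x$ for which some $x'\in E_i$ satisfies
$$A_j(x_j,x'_j)\ne0\ \text{ for } j<i,\qquad x'_j=x_j\ \text{ for } j\ge i .$$
Outside $E'_i$, the $i$-th term of (4) has absolute value at most $r^{i-1}\cdot7rh$. It therefore suffices to bound $\sum_i\mathbb U(E'_i)$. Counting the entries $x$ associated with each $x'$ gives
$$|E'_i|\le\sum_{x'\in E_i}\ \prod_{j<i}w_j(x'_j).$$

Let $G_i$ be the event $\{\mathbb U(E_i)\le\xi_h\}$. Both $E_i$ and $G_i$ depend only on the run for mode $i$, and the runs are independent. By Lemma 2(a),
$$\mathbb E\Big[\sum_i\mathbf 1_{G_i}\,\mathbb U(E'_i)\Big]\le q(12rL)^{q-1}\xi_h=\rho_h/4 .$$
By Markov's inequality, this sum exceeds $\rho_h$ with probability at most $1/4$. By Lemma 2(b), some $G_i$ fails with probability at most $1/4$. ∎

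### 4.4 Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.**

*Part (a).* In the supremum defining $H_r$, a value $B'<B$ contributes at most $B$. For $B'\ge B$, Markov's inequality gives $e_r(M;B',\sqrt{B'/t})\le t\|M-\Theta\|^2/B'$.

*Part (b).* We start with an observation that is also used in (d). Cut $[0,1]^D$ into $k^D$ equal cubes. Take a function that is a polynomial of degree at most $g$ on each cube, and let $\Theta$ be its array of values at the positions.

Fix a mode $i$ and one of the $k^d$ cubes of $[0,1]^d$. For the items $a$ positioned in this cube,
$$\Theta_a=\sum_{|\nu|\le g}(z^i_a)^\nu\,v_\nu ,$$
where the vectors $v_\nu$ do not depend on $a$. Hence $\Theta\in\mathcal C_r(k^D)$ whenever $r\ge\binom{d+g}{d}$.

Now use on each cube a Taylor polynomial of $W$ of degree $\lceil\alpha\rceil-1$. Then $|M-\Theta|\le Ck^{-\alpha}$ entrywise. Apply (a) with $k=\lceil t^{1/(2\alpha+D)}\rceil$.

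*Part (c).* We can assume that the tree is binary, by splitting nodes, copying their values and removing nodes with one child. Let $2\le k\le n_0$ and $v=n_0/k$.

Call a node *heavy* if more than $v$ leaves descend from it. The root is heavy and the leaves are not. Call a heavy node *terminal* if it has no heavy child. There are fewer than $k$ terminal nodes, and hence fewer than $k$ nodes with two heavy children. The nodes with exactly one heavy child thus form fewer than $2k$ maximal chains.

The *anchor* of a leaf is its lowest heavy ancestor. A terminal node anchors at most $2v$ leaves, and a chain node at most $v$. A node with two heavy children anchors none.

Cut each chain into consecutive segments, closing a segment as soon as it anchors more than $v$ leaves. Fewer than $k$ segments are closed in this way, and each chain has at most one further segment. Group the leaves according to the terminal node or segment that anchors them. This gives at most $4k$ groups, each with at most $2v$ leaves.

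Let $\Theta_{ab}=M_{ab}$ if $a$ and $b$ lie in different groups, and $\Theta_{ab}=0$ otherwise. Then $\mathbb U(M\ne\Theta)\le2/k$. Fix a group $G$, and let $u$ be its terminal node or the top node of its segment. Take $a\in G$ and $b\notin G$. There are two cases.

- If $b$ does not descend from $u$, then $a\wedge b=u\wedge b$, which does not depend on $a$.
- Otherwise $G$ comes from a segment, and $b$ descends from the heavy child of its lowest node. Then $a\wedge b$ is the anchor of $a$, which does not depend on $b$.

So the rows of $\Theta$ indexed by $G$ span a space of dimension at most two. Since $\Theta$ is symmetric, $\Theta\in\mathcal C_2(16k^2)$.

For $64\le B<n_0^2$, take $k=\lfloor\sqrt B/4\rfloor\ge\sqrt B/8$. The contribution of $B$ to $H_2$ is at most $16\sqrt B\le16n_0$. A value $B<\min\{64,n_0^2\}$ contributes at most $B\le8n_0$. A value $B\ge n_0^2$ contributes zero.

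*Part (d).* Only values $B<n_0^q$ contribute. Let $j\ge0$ be the largest integer with $2^{jD}\le B$. Let $\Theta$ be the array obtained from the terms of $f$ whose cubes have side at least $2^{-j}$. By the observation in (b), $\Theta\in\mathcal C_r(B)$.

Each omitted term is supported in one dyadic cube of side $2^{-j}$. Since $2^{-jd}\ge1/n_0$, such a cube holds at most a fraction $\lambda^q2^{-jD}\le2^D\lambda^q/B$ of the entries. Therefore
$$\mathbb U\big(|M-\Theta|>\sqrt{B/t}\big)\le\frac{t\|M-\Phi\|^2+2^D\lambda^qN}{B}.\qquad∎$$

The lower bound rests on Assouad's method, in a form suited to adaptive sampling as in [ACD13].

**Lemma 4.** Let $E_1,\dots,E_B$ be disjoint sets of arms with $\mathbb U(E_j)\ge\kappa/B$. For $\omega\in\{\pm1\}^B$, let $M^\omega$ equal $1/2+h\omega_j$ on $E_j$ and $1/2$ elsewhere, where $0<h\le\frac12\min\{1,\sqrt{B/t}\}$. Under Gaussian noise of variance $\sigma^2$, every strategy with budget $T$ satisfies
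$$\max_\omega\mathbb E_\omega\|\hat M-M^\omega\|^2\ge\kappa h^2/4 .$$

**Proof.** Let $T_j$ be the number of pulls in $E_j$, and let $\omega^{(j)}$ be $\omega$ with its $j$-th sign flipped. The chain rule gives
$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^{(j)}})=2h^2\,\mathbb E_\omega T_j/\sigma^2 .$$
By the inequalities of Pinsker and Jensen, and since $\sum_jT_j\le T$,
$$\frac1B\sum_j\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^{(j)}})\le h\sqrt{t/B}\le\frac12 .$$
Let $\hat\omega_j$ be the sign of the average of $\hat M-1/2$ on $E_j$. On average over $j$ and $\omega$, the probability that $\hat\omega_j\ne\omega_j$ is at least $(1-1/2)/2=1/4$. Each wrong sign adds at least $\kappa h^2/B$ to the loss. ∎

**Proof of Theorem 3.**

*Part (i).* A block array belongs to $\mathcal C_1(K^q)$, and a low-rank array belongs to $\mathcal C_{r_0}(1)$. Proposition 1 and the bound $H_r\le n_0^q$ then give $H_r\le CH^*$ in all four models. Apply Theorem 2. The loss is at most one, so the failure event adds at most $1/t$ to the risk.

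*Part (ii).* It suffices to obtain the terms $n$ and $H^*$ separately. Below, $c_0\le1/2$ is a small positive constant.

For the term $n$ in the first three models, let the sets $E_j$ be the $n_0$ slices of the first mode, and let $h=c_0\sqrt{n_0/t}$. The arrays $M^\omega$ have rank one and at most two groups. They are also latent position arrays. To see this, take $W(z)=1/2+c_0(2z_1-1)$ and give item $j$ of the first mode the first coordinate $(1+h\omega_j/c_0)/2$. Lemma 4 applies with $\kappa=1$.

In the hierarchical model, take the tree from which leaves $1,2,\dots$ split off one at a time. On this tree, $M_{ab}$ can be any function of $\min(a,b)$. Let $E_j=\{\min(a,b)=j\}$ for $j\le B=\lfloor n_0/2\rfloor$. Then $\mathbb U(E_j)\ge1/n_0\ge1/(3B)$, and Lemma 4 applies with $h=\frac12\sqrt{B/t}$.

For the term $K^q$ in the block model, split each mode into $K$ groups of nearly equal size. Apply Lemma 4 to the $B=K^q$ blocks, with $\kappa=2^{-q}$ and $h=\frac12\min\{1,\sqrt{B/t}\}$.

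For the term $H^*$ in the latent position model, let
$$k=\big\lfloor\min\{t^{1/(2\alpha+D)},\,n_0^{1/d}\}\big\rfloor,\qquad B=k^D\ge2^{-D}H^*,\qquad h=c_0\sqrt{B/t}\le c_0k^{-\alpha}.$$
Split each mode into $k^d$ nearly equal groups, placed at the centers of the cubes of side $1/k$. The $B$ blocks then correspond to the centers $\zeta_j$ of the cubes of $[0,1]^D$.

Fix an infinitely differentiable function $\psi$, supported inside $(-1/2,1/2)^D$, with $0\le\psi\le\psi(0)=1$. Put
$$W(z)=\frac12+h\sum_j\omega_j\,\psi\big(k(z-\zeta_j)\big).$$
Its Hölder constant is at most a constant times $hk^\alpha\le c_0$, so it belongs to the model when $c_0$ is small. Lemma 4 with $\kappa=2^{-q}$ concludes the proof. ∎

## 5 Conclusion

When entries can be chosen and observed repeatedly, one polynomial-time algorithm is minimax up to logarithms in block, low-rank, latent position and hierarchical models, for fixed order and fixed $r$. It also certifies its error on every bounded array. The computational benefit of active sampling suggested in [Thu] thus extends well beyond separated mixtures.

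The method relies on independent repeated observations, so it gives no algorithm for a single observed graph. Its logarithmic factors are large, and the exponent of its running time grows with $r$. We do not know whether these two losses are necessary.

## A Appendix: concentration inequalities

**Lemma 5.** Let $Z\sim\mathrm{Bin}(s,p)$ and $u>0$. Each of the inequalities
$$\frac Zs\le2p+\frac us,\qquad p\le\frac{2Z}s+\frac{2u}s$$
fails with probability at most $e^{-u}$.

**Proof.** We have $\mathbb Ee^{Z}\le e^{(e-1)sp}\le e^{2sp}$ and $\mathbb Ee^{-Z}\le e^{-(1-1/e)sp}\le e^{-sp/2}$. Apply Markov's inequality. ∎

**Lemma 6 (Hoeffding).** If $Z\sim\mathrm{Bin}(s,p)$, then $\mathbb P(Z\ge sp+s/4)\le e^{-s/8}$.
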